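\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{defi}{Definition}

\begin{document}
\begin{center}{\Large\bf
A short proof that proper non-IRUP instances of the one-dimensional Cutting Stock Problem need ten items
}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\textbf{Abstract}:
Kartak, Ripatti, Scheithauer and Kurz showed that the smallest demand of a proper non-IRUP instance of the one-dimensional cutting stock problem (1CSP) is $n=10$. Their lower bound rests on a computer enumeration of almost $10^9$ classes of instances. We give a short, self-contained proof that needs no computer. Elementary reductions leave only the cases of three and four bins. For three bins, averaging the waste leads to a counting argument on a graph with five vertices. Four bins are handled by explicit dual weights. We also verify by hand their instances with proper gap $1$ for $n=10$, larger than $1$ for $n=11$, and at least $1.0625$ for $n=14$.

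\section{Introduction}

An integer minimization problem has the integer round-up property (IRUP) of Baum and Trotter \cite{baum} if its optimum is the rounded-up optimum of its linear relaxation. For the pattern formulation of the 1CSP due to Gilmore and Gomory \cite{gilmore}, Marcotte \cite{marcotte} showed that this property can fail. It can fail even for the stronger \textit{proper relaxation}, in which no pattern contains more copies of a piece than are ordered. Caprara et al.\ \cite{caprara} derived such instances with small lengths from the Petersen graph. According to recent preprints \cite{openai,ripatti}, the gap is in fact unbounded.

The smallest number $n$ of ordered pieces for which a failure occurs was determined by Kartak, Ripatti, Scheithauer and Kurz. With $\Delta_p$ denoting the gap of the proper relaxation, their main result reads as follows.

\begin{theorem}[\cite{kartak}]
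\label{thm_main}
Every 1CSP instance $E$ with demand $n\le 9$ satisfies $\Delta_p(E)<1$. There are instances with $n=10$ and $\Delta_p=1$, with $n=11$ and $\Delta_p\ge\frac{126}{125}$, and with $n=14$ and $\Delta_p\ge\frac{17}{16}$.
\end{theorem}

In \cite{kartak} the first assertion is obtained by generating all possible sets of proper patterns, of which there are $990\,331\,318$ for $n=9$, and is confirmed with an ILP solver. We know of no earlier proof without a computer.

From \cite{kartak} we take the passage to unit demands, the dominance relation, the argument for two bins (see \cite[Theorem~7]{encz} for a scheduling analogue), and the three instances. Everything we need about them is proved below. Our reductions are in the spirit of those of Martello and Toth \cite{martello} and of the gluing of items in Ryan--Foster branching \cite{ryan}. The random threshold in Lemma~\ref{lemma_waste} is the standard device for rounding fractional vertex covers of bipartite graphs. What is new is its application to the waste of patterns, together with the counting arguments that replace the enumeration.

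After fixing notation in Section~\ref{sec_notation}, we show in Section~\ref{sec_minimal} that a minimal counterexample involves three or four bins. These cases are excluded in Sections~\ref{sec_three} and~\ref{sec_four}. Section~\ref{sec_instances} treats the instances with $n\ge10$, and Section~\ref{sec_conclusion} comments on the scope of the proof.

\section{Basic notation}
\label{sec_notation}

We regard each ordered piece as a separate \textit{item}. This changes neither the integer optimum nor the proper relaxation, since the multiplier of a proper pattern can be spread evenly over all sets of items that realize it. An instance is then a triple $E=(n,L,l)$ with item set $N=\{1,\dots,n\}$. Reversing the order of \cite{kartak}, we assume
$$L\ge l_1\ge\dots\ge l_n\ge0.$$
For $y\in\mathbb{R}^n$ and $P\subseteq N$ put $y(P):=\sum_{i\in P}y_i$. The set $P$ is \textit{feasible}, or a \textit{pattern}, if $l(P)\le L$. The empty set is a pattern. We say that $P$ \textit{dominates} $Q$ if there is an injection $\varphi:Q\to P$ with $\varphi(i)\le i$ for all $i\in Q$. Any set dominated by a pattern is feasible.

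\begin{defi}
Let $k$ be a positive integer. A $k$-packing is a cover of $N$ by at most $k$ patterns. A fractional $k$-packing assigns weights $x_P\ge0$ to the patterns such that
$$\sum_{P\ni i}x_P=1\quad\forall i\in N\qquad\text{and}\qquad\sum_Px_P=k.$$
A pattern $P$ is used if $x_P>0$. The total weight of a family $\cC$ of patterns is denoted by $x(\cC)$.
\end{defi}

Let $z_D(E)$ be the least $k$ for which a $k$-packing exists, and let $z_C^p(E)$ be the minimum of $\sum_Px_P$ over all $x\ge0$ satisfying the $n$ item equations. The \textit{proper gap} is $\Delta_p(E):=z_D(E)-z_C^p(E)$, and $E$ is \textit{proper IRUP} if $\Delta_p(E)<1$. If $\Delta_p(E)\ge1$, then for $k=z_D(E)-1$ there is no $k$-packing. There is a fractional one, however, because surplus weight can be put on the empty pattern.

\begin{observation}
\label{obs_average}
A fractional $k$-packing satisfies
\begin{equation}
\sum_Px_P\,y(P)=y(N)\qquad\forall y\in\mathbb{R}^n.\label{eq_average}
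\end{equation}
Thus, if $y(P)\le y(N)/k$ for all used patterns $P$, then equality holds for all of them.
\end{observation}

\section{Structure of a minimal counterexample}
\label{sec_minimal}

Suppose that the first assertion of Theorem~\ref{thm_main} is false. Among all instances that, for some $k$, have a fractional $k$-packing $x$ but no $k$-packing, choose one with the fewest items. Then $k<n\le9$. We fix this instance, $k$ and $x$ until the end of Section~\ref{sec_four}.

\begin{lemma}
\label{lemma_pairs}
The pair $\{i,n-i\}$ is feasible for all $1\le i<n/2$.
\end{lemma}
\begin{proof}
Let $i$ be the least index for which this fails. Put $j=n-i$ if $\{i,n+1-i\}$ is feasible, and $j=n+1-i$ otherwise. In both cases $\{i,j\}$ is infeasible, so a pattern containing one of $1,\dots,i$ contains no second item of $1,\dots,j$. Hence the patterns avoiding $1,\dots,i$ have total weight $k-i$ and restrict to a fractional $(k-i)$-packing of $\{i+1,\dots,j\}$. By minimality, these items have a $(k-i)$-packing. The other items are covered by $i$ patterns, namely $\{h,n+1-h\}$ for $h<i$ and one of $\{i,n+1-i\}$, $\{i\}$. This gives a $k$-packing, a contradiction.
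\end{proof}

\begin{cor}
\label{cor_cases}
Either $k=3$, or $k=4$ and $n=9$.
\end{cor}
\begin{proof}
By (\ref{eq_average}) some pattern $P$ has $l(P)\ge l(N)/k$. For $k=1$ this makes $N$ feasible, and for $k=2$ it makes $N\setminus P$ feasible. So $k\ge3$. The pairs of Lemma~\ref{lemma_pairs} leave only $\{n\}$ or $\{n/2,n\}$ uncovered, and this set is dominated by $\{1,n-1\}$. Therefore $k<\lceil n/2\rceil\le5$.
\end{proof}

\begin{lemma}
\label{lemma_glue}
\begin{enumerate}
\item[(a)] No two items lie in exactly the same used patterns.
\item[(b)] If $\{k-1,k\}$ is infeasible, then every used pattern meets $\{1,\dots,k\}$.
\item[(c)] Every pair in $\{k-1,\dots,n\}$ other than $\{k-1,k\}$ is feasible.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Gluing two such items into one would give a smaller counterexample.

(b) Every pattern has at most one item in $\{1,\dots,k\}$. By Observation~\ref{obs_average}, every used pattern has exactly one.

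(c) Otherwise $\{k-1,k+1\}$ is infeasible. The argument for (b) then applies both to $\{1,\dots,k\}$ and to $\{1,\dots,k-1,k+1\}$, so the items $k$ and $k+1$ violate (a).
\end{proof}

\section{Fractional packings with three bins}
\label{sec_three}

Assume $k=3$. From Section~\ref{sec_minimal} we need only parts (b) and (c) of Lemma~\ref{lemma_glue}. These persist if we append an item of length $0$ and move one third of the weight of each pattern to its extension by that item. So we may assume $n=9$.

Call a pair $e\subseteq\{2,\dots,9\}$ \textit{light} if $e\cup\{1\}$ is feasible. Since item $1$ is longest, a light pair together with any third item is feasible.

\begin{lemma}
\label{lemma_light}
\begin{enumerate}
\item[(a)] If $e,f$ are disjoint light pairs, then every pattern has at most two items outside $e\cup f$. In particular, there are no three disjoint light pairs.
\item[(b)] If $e$ is light and $B$ is a used pattern with $1\notin B$, then $|B\setminus e|\le3$.
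\item[(c)] If $A$ is a used pattern with $1\in A$, then $|A|\le3$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each case a violation yields a $3$-packing.

(a) Take a feasible triple outside $e\cup f$. Add one of the two remaining items to $e$ and the other to $f$.

(b) If $|B\setminus e|\ge4$, then $B$ and $e\cup\{1\}$ leave at most two items uncovered. These form a pattern by Lemma~\ref{lemma_glue}(c), unless they are $2$ and $3$. In that case $B$ avoids $\{1,2,3\}$, so they form a pattern by Lemma~\ref{lemma_glue}(b).

(c) If $|A|\ge5$, then $N\setminus A$ is dominated by the union of the patterns $\{2,5\}$ and $\{3,4\}$, so it fits into two bins. Now let $|A|=4$, and let $r_1<\dots<r_5$ be the other items. The pattern $A$ contains only one of the six items $1,r_1,\dots,r_5$. By Observation~\ref{obs_average}, some used pattern $B$ contains at least three of them, and thus dominates $\{r_3,r_4,r_5\}$. If $\{r_1,r_2\}$ is feasible, we are done. Otherwise Lemma~\ref{lemma_glue} shows that $\{r_1,r_2\}=\{2,3\}$ and that $B$ meets $\{1,2,3\}$. Then $B$ dominates $\{3,r_4,r_5\}$, and $A$, $\{2,r_3\}$, $\{3,r_4,r_5\}$ is a $3$-packing.
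\end{proof}

Two disjoint patterns with little waste would leave a feasible remainder. This forces many used patterns to intersect.

\begin{lemma}
\label{lemma_waste}
There is a family $\cC$ of used patterns with $x(\cC)>2$ in which every member containing item $1$ meets every member not containing item $1$.
\end{lemma}
\begin{proof}
Let $w(P):=L-l(P)$ be the waste of a pattern, and put
$$W:=\sum_Px_P\,w(P)=3L-l(N)\ge0.$$
If $A,B$ are disjoint patterns, then $N\setminus(A\cup B)$ is infeasible, which means $w(A)+w(B)>W$. Choose $W'>W$ such that still $w(A)+w(B)>W'$ for all disjoint patterns $A,B$.

Draw $\theta$ uniformly from $[0,W']$. Keep a used pattern $A\ni1$ if $w(A)\le\theta$, and a used pattern $B\not\ni1$ if $w(B)\le W'-\theta$. The kept patterns have the required intersection property. A used pattern $P$ is discarded with probability at most $w(P)/W'$, so the expected discarded weight is at most $W/W'<1$. Hence for some $\theta$ the kept weight exceeds $2$.
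\end{proof}

\begin{lemma}
\label{lemma_three}
The case $k=3$ is impossible.
\end{lemma}
\begin{proof}
Split the family $\cC$ of Lemma~\ref{lemma_waste} into $\cA$, the members containing item $1$, and $\cB$, the others. Since $x(\cB)\le2$, the family $\cA$ is non-empty. Since $x(\cC)>2$,
\begin{equation}
\text{every set of at most two items is avoided by some member of }\cC.\label{eq_avoid}
\end{equation}
A member of $\cA$ meets all members of $\cC$, so by (\ref{eq_avoid}) and Lemma~\ref{lemma_light}(c) it has exactly three items. Let $G$ be the graph whose edges are the light pairs $A\setminus\{1\}$, $A\in\cA$, and whose vertex set $V$ is the union of these pairs. Every member of $\cB$ meets every edge of $G$.

Let $u$ be a shortest item of $V$. Each $v\in V\setminus\{u\}$ has a neighbor at least as long as $u$, so $\{u,v\}$ is light. Lemma~\ref{lemma_light}(b) gives
\begin{equation}
|B\setminus\{u,v\}|\le3\qquad\forall B\in\cB,\ v\in V\setminus\{u\}.\label{eq_small}
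\end{equation}
Let $D$ be the set of those $d\in V\setminus\{u\}$ for which $\{u,d\}$ meets every edge. For such a $d$, every other vertex has a neighbor in $\{u,d\}$. Hence
\begin{equation}
\text{if $d\in D$ and $B\in\cC$ avoids $\{u,d\}$, then $B\in\cB$ and $B\supseteq V\setminus\{u,d\}$.}\label{eq_cover}
\end{equation}

\textit{Step 1: $|V|=5$.} An edge meeting all edges would meet all members of $\cC$, contrary to (\ref{eq_avoid}). So $G$ has two disjoint edges. Consequently every member of $\cC$ has at least two items in $V$, and (\ref{eq_average}) gives $|V|\ge2x(\cC)>4$.

Suppose $|V|\ge6$. Then $G-u$ has no two disjoint edges, since $u$ and a sixth vertex would form a third light pair, contrary to Lemma~\ref{lemma_light}(a). So the edges of $G-u$ have a common vertex $d$ or form a triangle. In the first case $d\in D$, and by (\ref{eq_avoid}) and (\ref{eq_cover}) some $B\in\cB$ contains $V\setminus\{u,d\}$. In the second case take $B\in\cC$ avoiding $\{1,u\}$. It lies in $\cB$ and contains all neighbors of $u$ and two vertices of the triangle. So it contains $V\setminus\{u,d\}$, where $d$ is the third vertex. Both cases contradict (\ref{eq_small}).

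\textit{Step 2: counting.} The set $Z:=N\setminus V$ has four items, and by Lemma~\ref{lemma_light}(a) every pattern contains at most two of them. For $j=0,1,2$ let $\cC_j$ consist of the members of $\cC$ with exactly $j$ items in $Z$, and put $c_j:=x(\cC_j)$. Note that $\cA\subseteq\cC_1$. By (\ref{eq_average}),
\begin{equation}
2c_0+c_1\le\sum_Px_P\,\bigl(2-|P\cap Z|\bigr)=6-4=2.\label{eq_count}
\end{equation}
As $c_0+c_1+c_2>2$, the family $\cC_2$ is non-empty.

Let $B\in\cC_2$. If $B$ contained two items of $V\setminus\{u\}$, then (\ref{eq_small}) would fail for any third item $v$ of that set. Since $B$ meets all edges, among them two disjoint ones, we get $B\cap V=\{u,d\}$ for some $d\in D$. In particular $D\ne\emptyset$. Next, by (\ref{eq_small}) and (\ref{eq_cover}), a member of $\cC$ avoiding $\{u,d\}$ with $d\in D$ equals the triple $V\setminus\{u,d\}$. So every member of $\cC_1$ meets $\{u,d\}$ for every $d\in D$.

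Some edge avoids $u$, and this edge contains $D$. Two possibilities remain.
\begin{itemize}
\item $D=\{d\}$. Applying (\ref{eq_average}) to $y(P)=|P\cap\{u,d\}|$ gives $c_1+2c_2\le2$.
\item $D=\{d,d'\}$ is an edge. Then every member of $\cC_0\subseteq\cB$ meets $D$. Applying (\ref{eq_average}) to $y(P)=|P\cap\{u,d\}|+|P\cap\{u,d'\}|$ gives $c_0+2c_1+3c_2\le4$.
\end{itemize}
Adding either inequality to (\ref{eq_count}) yields $c_0+c_1+c_2\le2$, a contradiction.
\end{proof}

\section{Fractional packings with four bins}
\label{sec_four}

In this section we write sets of items as strings, e.g., $279$ for $\{2,7,9\}$.

\begin{lemma}
\label{lemma_four}
The case $k=4$, $n=9$ is impossible.
\end{lemma}
\begin{proof}
By Lemma~\ref{lemma_pairs} the pairs $18$, $27$, $36$, $45$ are feasible. There is no $4$-packing, so $189$, $279$ and $459$ are infeasible.

Some used pattern $T$ has at least three items in $N\setminus\{9\}$ or in $N\setminus\{8\}$. Otherwise, by Observation~\ref{obs_average}, every used pattern would have exactly two items in each of these sets, and the items $8$ and $9$ would violate Lemma~\ref{lemma_glue}(a). Let $t:=\min T$. Then $t\le6$ and $T$ dominates $\{t,7,9\}$, so $t\ge3$. By Lemma~\ref{lemma_glue}(b) and (c),
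\begin{equation}
\text{every pair in }\{3,\dots,9\}\setminus\{t\}\text{ is feasible.}\label{eq_rest}
\end{equation}
If $T$ had a second item $j\le6$, then $\{t,j,9\}$, $18$, $27$ and a pair from (\ref{eq_rest}) would form a $4$-packing. So $t$ is the only item of $T$ in $\{1,\dots,6\}$.

It follows that $26$ is feasible. Otherwise, as $456$ is infeasible too, the vector $y=(2,2,1,1,1,1,0,0,0)$ would satisfy $y(P)\le2=y(N)/4$ for all patterns, whereas $y(T)=1$. This contradicts Observation~\ref{obs_average}.

If $t\le5$, then $\{t,7,9\}$, $18$, $26$ and a pair from (\ref{eq_rest}) form a $4$-packing. Hence $t=6$, and $679$ and $34$ are feasible. The partitions $579,18,26,34$ and $679,18,25,34$ now show that $579$ and $25$ are infeasible. Since $45$ is feasible, we obtain
$$l_5\le L/2<l_7+l_9\le l_6+l_8.$$
So $6789$ is infeasible, and $T$ is $678$ or $679$.

If $17$ is feasible, then the partition $589,17,26,34$ shows that $589$ is not. Take
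$$y=(4,4,3,3,3,2,2,2,2).$$
No pattern dominates $25$, $589$ or $6789$, so $y(P)\le6$ for all patterns. But $y(N)=25$, contrary to (\ref{eq_average}).

If $17$ is infeasible, take
$$y=(5,4,3,3,3,2,2,1,1).$$
No pattern dominates $17$, $189$, $25$, $279$ or $579$, so $y(P)\le6=y(N)/4$ for all patterns. But $y(T)=5$, contrary to Observation~\ref{obs_average}.
\end{proof}

Corollary~\ref{cor_cases} and Lemmas~\ref{lemma_three} and~\ref{lemma_four} prove that all instances with $n\le9$ are proper IRUP.

\section{Proper non-IRUP instances}
\label{sec_instances}

It remains to verify three instances found in \cite{kartak}:
\begin{align*}
E_{10}:&\quad L=81, && l=(62,40,37,32,29,16,9,6,6,4),\\
E_{11}:&\quad L=155, && l=(102,77,69,54,46,46,16,16,12,12,9),\\
E_{14}:&\quad L=42, && l=(31,28,22,22,21,21,21,15,15,12,10,10,7,7).
\end{align*}
Here we name items by their lengths. Table~\ref{tab_frac} lists solutions of the proper relaxations, with values $3$, $\frac{374}{125}$ and $\frac{95}{16}$.

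\begin{table}[ht]
\begin{center}
\caption{Solutions of the proper relaxation\label{tab_frac}}
\smallskip
\begin{tabular}{|lr|lr|lr|}
\hline
$E_{10}$ & $3x$ & $E_{11}$ & $125x$ & $E_{14}$ & $16x$\\
\hline
$62,16$ & 2 & $102,46$ & 85 & $31,10$ & 16\\
$62,9,6,4$ & 1 & $102,16,16,12,9$ & 40 & $28,12$ & 3\\
$40,37,4$ & 1 & $77,69,9$ & 43 & $28,7,7$ & 13\\
$40,32,9$ & 1 & $77,54,12,12$ & 53 & $22,15$ & 18\\
$40,29,6,6$ & 1 & $77,46,16,16$ & 29 & $22,12,7$ & 6\\
$37,32,6,6$ & 1 & $69,54,16,16$ & 30 & $22,10,10$ & 8\\
$37,29,9,6$ & 1 & $69,46,16,12,12$ & 52 & $21,21$ & 24\\
$32,29,16,4$ & 1 & $54,46,46,9$ & 42 & $15,15,12$ & 7\\
\hline
total & 9 & total & 374 & total & 95\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{lemma}
\label{lemma_instances}
We have $z_D(E_{10})\ge4$, $z_D(E_{11})\ge4$ and $z_D(E_{14})\ge7$.
\end{lemma}
\begin{proof}
The total length of $E_{10}$ is $241$, so each of three bins would have load at least $79$. This forces the bin $62,9,6,4$. The bin containing $16$ then needs items from $40,37,32,29,6$ with a sum between $63$ and $65$. There are none.

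The total length of $E_{11}$ is $459$, so each of three bins would have load at least $149$. As $102+46=148$ leaves no room for a further item, the bin of $102$ contains none of $77,69,54,46,46$. These five items must split into $77,69$ and $54,46,46$, leaving room $9$ in each of the two bins. So $16,16,12,12$ all join $102$, which gives the load $158>155$.

Suppose that $E_{14}$ fits into six bins. The items $31,28,22,22$ occupy four bins, none of which can take a $21$. The three items $21$ fill the fifth bin and half of the sixth. The free spaces are now $11,14,20,20,21$. Each $15$ takes one of the last three and shares it with no other item. Thus $12,10,10,7,7$ must go into spaces of size $11$, $14$ and at most $21$, which hold at most one, two and two of them. The second space therefore gets $7,7$ and the first gets $10$. This leaves $12+10>21$ for the third.
\end{proof}

The three proper gaps are thus at least $1$, $\frac{126}{125}$ and $\frac{17}{16}$. For $E_{10}$ equality holds. Indeed, $(62,16)$, $(40,37)$, $(32,29)$, $(9,6,6,4)$ is a $4$-packing. Moreover, $y=(2,1,1,1,1,0,0,0,0,0)$ satisfies $y(P)\le2$ for all patterns, so $z_C^p(E_{10})\ge3$. This completes the proof of Theorem~\ref{thm_main}.

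\section{Conclusion}
\label{sec_conclusion}

The minimum demand $10$ of a proper non-IRUP instance can be established by hand, with the averaging identity (\ref{eq_average}) as the only tool from linear programming. The argument for three bins breaks down at ten items already in Lemma~\ref{lemma_light}(c), as the pattern $62,9,6,4$ of $E_{10}$ shows.

Besides Theorem~\ref{thm_main}, the computations of \cite{kartak} supply the numbers of equivalence classes for $n\le9$, and the exact maximum of $\Delta_p$ with all extremal classes for each $n\le11$. These further data, including the upper bound $\Delta_p\le1$ for $n=10$, are not reproved here. It would be interesting to know whether Lemma~\ref{lemma_waste}, whose proof does not depend on $n$, leads to a short proof of that bound as well.

\end{document}
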